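# On the limits of timed monitorability: a monitorable formula that needs fixpoint alternation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amara, Foughali, Bernardi, Francalanza and Ordoño Wallig state that every monitorable formula of the linear-time timed $\mu$-calculus $T^{lin}$ is equivalent to a formula with a single kind of fixpoint, even when monitors are not required to be reactive. We show that reactivity cannot be dropped. We work in their semantics, where a blocked parallel component terminates the whole monitor. Over a suitable finite set of actions, there is a formula with one deterministic monitor for its satisfactions and another for its violations that is not equivalent to any *alternation-free* formula, even on time-divergent words. The claimed maximal fragments are therefore not maximal, and no Boolean combination or nesting of their formulae repairs them. The formula is selected from an explicit family by a diagonal argument. We also give an explicit monitor that has no reactive equivalent.

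## 1 Introduction

In Runtime Verification, a monitor reads an execution and issues an irrevocable verdict about a specification. A specification is *monitorable* if some sound monitor detects all its satisfactions or all its violations. For the untimed linear-time $\mu$-calculus, the monitorable properties are those definable with least fixpoints alone or with greatest fixpoints alone [3].

Amara et al. [2] carried this characterisation over to a timed calculus $T^{lin}$ and a monitor language $\mathrm{Mon}$. They assumed that monitors are *reactive*, that is, always able to consume the next event. Their extended paper [1] removes the assumption. It states that the least-fixpoint fragment $ST^{lin}$, the greatest-fixpoint fragment $VT^{lin}$ and their union $MT^{lin}$ remain maximal for arbitrary monitors in $\mathrm{Mon}$. It leaves open whether every monitor can be translated into a reactive one.

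A monitor that may block can, however, check properties of the form

> "timer $A$ expires before timer $B$".

It runs both timers in parallel, accepts when $A$ expires and blocks when $B$ does. We show that such races can be definable in $T^{lin}$ and still lie far outside $MT^{lin}$.

**Contributions.** Under the monitor semantics of [1], we prove the following.

- Over some finite set of actions, there is a formula of $T^{lin}$ that is both satisfaction and violation monitorable and has no alternation-free equivalent (Theorem 6.1).
- The maximality statements of [1] for $ST^{lin}$, $VT^{lin}$ and $MT^{lin}$ are therefore false. They fail for every other fragment of alternation-free formulae too (Corollary 6.3).
- An explicit monitor has no reactive equivalent. Moreover, being monitorable for both verdicts does not imply having a single complete monitor (Corollary 6.3).

**Outline.** Section 2 recalls the logic and the monitors. Section 3 introduces race languages, which are always monitorable, and definable whenever the logic can place sparse markers on a word. Section 4 gives a pumping lemma for alternation-free formulae. Section 5 constructs the family from which Section 6 selects the counterexample. Sections 7 and 8 discuss related work and conclude.

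**Proofs.** Lemmas 4.2 and 6.2 are proved in the appendices.

## 2 Preliminaries

### 2.1 The logic

A timed word over a finite set $\mathrm{Act}$ is a sequence of events $\pi=(a_1,t_1)(a_2,t_2)\dots$ with non-decreasing timestamps. It is *divergent* if the timestamps are unbounded, and *rational* if they are all rational. The terms of $T^{lin}$ are

$$\chi::=\mathsf{tt}\mid\mathsf{ff}\mid X\mid\chi\wedge\chi\mid\chi\vee\chi\mid\langle a\rangle\chi\mid\langle g\rangle\chi\mid x\ \mathsf{in}\ \chi\mid\min(X,\chi)\mid\max(X,\chi).$$

A guard $g$ is a Boolean combination of atoms $x-y\prec k$ and *absolute* atoms $x\prec k$, where $k\in\mathbb N$ and ${\prec}\in\{<,\le\}$. A formula is a closed term in which some $\langle a\rangle$ separates each recursion variable from its binder. Bound variables are taken to be distinct.

We use the usual game form of fixpoint semantics (see [11]). A position $(\chi,i,v)$ consists of a subterm occurrence, an event index, and values for the timestamp variables bound above $\chi$.

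- Verifier chooses at $\vee$ and wins at $\mathsf{tt}$. Refuter chooses at $\wedge$ and wins at $\mathsf{ff}$.
- $\langle a\rangle$ tests $a_i=a$ and advances to $i+1$, while $\langle g\rangle$ tests $v\models g$. Refuter wins if a test fails.
- $x\ \mathsf{in}$ sets $x$ to $t_i$.
- A fixpoint binder passes to its body. A recursion variable returns to its binder, restricting $v$ accordingly.

Verifier wins an infinite play iff the outermost binder visited infinitely often is a $\max$. We have $\pi\in[\![\chi]\!]$ iff she wins from $(\chi,1,\emptyset)$.

The formulae of $ST^{lin}$ contain no $\max$, and those of $VT^{lin}$ contain no $\min$. A formula is *alternation-free* if no $\min$-variable occurs free in a $\max$-subterm, and conversely.

We write $a$ for $\langle a\rangle\mathsf{tt}$, and $\neg$ for the syntactic complementation of [1, §3.2]. We also abbreviate

$$\begin{aligned}
x.\chi&:=x\ \mathsf{in}\ \chi, & (x\sim k)&:=y\ \mathsf{in}\ \langle y-x\sim k\rangle\mathsf{tt},\\
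\bigcirc\chi&:=\textstyle\bigvee_{a}\langle a\rangle\chi, & \chi\,\mathcal U\,\chi'&:=\bigcirc\min(X,\chi'\vee(\chi\wedge\bigcirc X)).
\end{aligned}$$

Used as a term, $x\sim k$ thus constrains the time elapsed since $x$ was set.

### 2.2 Monitors

The monitors of [1, §4] are given by

$$M::=\mathsf{YES}\mid\mathsf{NO}\mid\mathsf{END}\mid a.M\mid g.M\mid M+M\mid\mathsf{let}\ x\ M\mid\mathsf{rec}\,X.M\mid X\mid M\otimes M\mid M\oplus M.$$

The monitor $a.M$ consumes an $a$-event and becomes $M$. The monitor $g.M$ behaves as $M$ if $g$ holds, and cannot move otherwise. The operator $+$ is choice, and $\mathsf{let}\ x$ records the current timestamp. Recursion is guarded and picks fresh variables at each unfolding. We write $\mathrm{Act}.M$ and $\bar a.M$ for the sums over all actions and over all actions other than $a$.

The *acceptance verdicts* are $\mathsf{YES}$, the $\oplus$-compositions with an acceptance verdict on either side, and the $\otimes$-compositions of two acceptance verdicts. *Rejection verdicts* are dual, and compositions of $\mathsf{END}$ are inconclusive verdicts. Three rules of [1] matter here.

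1. A verdict consumes every event and stays unchanged.
2. A parallel composition that is not a verdict consumes an event only if both components do.
3. If the whole monitor cannot consume the current event, it is *blocked* and becomes $\mathsf{END}$.

Rule 3 is the instrumentation rule iTer of [1, §4.2]. It is also the transition added by the reactive semantics of [1, §4.3].

We call a monitor *reactive* if it can never become blocked. The formal definition in [1] asks only for some unblocked run on each word. The two notions agree for deterministic monitors, but the weaker one would make $M+\mathsf{END}$ reactive for every $M$.

A monitor is *sound* for a language $L$ if it accepts no prefix of a word outside $L$ and rejects no prefix of a word in $L$. It is *satisfaction complete* if every divergent word in $L$ has a prefix on which all its runs accept. *Violation completeness* is dual. A formula is *satisfaction*, *violation* or *complete monitorable* if it has a sound monitor with the first, the second or both of these properties, respectively.

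**Fact 2.1** ([1, §5.2, §5.4]). Every $\psi\in ST^{lin}$ compiles into a deterministic reactive monitor $\mathrm{mon}(\psi)$ that is sound and satisfaction complete for $\psi$. The compiler maps $\wedge,\vee,\min$ to $\otimes,\oplus,\mathsf{rec}$, and a failed test to $\mathsf{NO}$.

### 2.3 Three classical facts

Let $[\mathbb N]^\omega$ be the space of strictly increasing sequences $\xi=(\xi_0,\xi_1,\dots)$, and let $S\xi=(\xi_1,\xi_2,\dots)$.

**Fact 2.2** (Galvin–Prikry [8]). For every Borel colouring of $[\mathbb N]^\omega$ with finitely many colours, there is a $\xi$ all of whose infinite subsequences have the same colour.

Let $T_e$ be the tree of finite sequences $\sigma$ over $\mathbb N$ such that the $e$-th oracle machine, with oracle $\sigma$, does not halt within $|\sigma|$ steps.

**Fact 2.3** (Kleene; see [9, Ch. 16]). The set of $e$ such that $T_e$ has an infinite branch is $\Sigma^1_1$-complete, and hence not $\Pi^1_1$.

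Write $u\equiv_k u'$ if the finite words $u,u'$ satisfy the same monadic second-order (MSO) sentences of quantifier rank at most $k$.

**Fact 2.4** (see [10, Ch. 7]). The relation $\equiv_k$ is a congruence of finite index and is preserved by letter-to-letter maps. Every union of its classes is defined by a sentence of rank at most $k$.

## 3 Races

### 3.1 Race languages

Let $\mathrm{Act}=\{\#,\dagger,a,b\}\uplus\Gamma$. We read a timed word as a table with one row per time unit.

In a word starting with $\#$, let $\#_0,\#_1,\dots$ be the $\#$-events. *Row $r$* runs from $\#_r$ up to, but excluding, $\#_{r+1}$. *Step $r$* is *aligned* if:

- $\#_{r+1}$ and $\#_{r+2}$ occur exactly one and two time units after $\#_r$;
- timestamps strictly increase from $\#_r$ to $\#_{r+2}$;
- each event of row $r$ has a counterpart exactly one time unit later.

An event and its counterpart are in the same *column*. The *fold* of an aligned step lists a pair $(c,c')$ for each event of row $r+1$. Here $c'$ is the action of that event, and $c$ is the action in the same column of row $r$, or $\bot$ if the column is new.

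**Definition 3.1.** A *rule* is a regular language $R$ over $(\Gamma\cup\{\bot\})\times\Gamma$. A step is *correct* if it is aligned and its fold belongs to

$$(\#,\#)\,(a,a)^+\,(\dagger,\dagger)\,(b,b)^+\,(\dagger,\dagger)\,R.$$

The *race language* $L_R$ consists of the words whose row $0$ begins with $\#a^n{\dagger}b^m{\dagger}$, with $n\le m$, and whose steps $0,\dots,n$ are correct.

Correct steps preserve $n$ and $m$. Membership in $L_R$ depends only on the first $n+2$ time units of the word.

**Lemma 3.2.** There is a formula $\mathit{ok}\in ST^{lin}$ that holds exactly at the $\#$-events starting a correct step. If step $r$ is incorrect, then $\mathrm{mon}(\mathit{ok})$, started at $\#_r$, rejects no later than on $\#_{r+2}$, and no later than on the first event more than two time units after $\#_r$.

*Proof.* The formula tests $\#$ and records the timestamp in $z$. Two consecutive untils check that timestamps strictly increase and that the next two $\#$-events satisfy $z=1$ and $z=2$.

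Fix a deterministic automaton for the correct folds. An event $i$ of row $r$ determines the segment of row $r+1$ with timestamps in $[t_i+1,t_{i+1}+1)$. For states $q,q'$, a term $\mathit{seg}_{q,q'}$ sets $x$ at $i$ and $y$ at $i+1$. It advances to the event satisfying $x=1$, and fails if there is none. It then simulates the automaton from $q$ until the event satisfying $y=1$, where it requires state $q'$. The first action of the segment is paired with $a_i$ and the others with $\bot$.

This simulation is a finite system of guarded least-fixpoint equations in the scope of $x$ and $y$. A second such system walks along row $r$ and chains the terms $\mathit{seg}_{q,q'}$ from the initial state to a final one. Eliminating the equations one at a time gives nested $\min$-terms.

Finally, let every loop keep track of which of the two rows it is in. Conjoin each $\bigcirc$ with the tests that $z\le2$ and that the current event is not $\#_{r+2}$. This does not change the meaning. On the first event that fails one of these tests, the compiled monitor becomes an acceptance or rejection verdict, which is the right one by soundness. ∎

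The following operators move to the start of the next row and one step down a column:

$$\mathsf{row}\,\chi:=\neg\#\ \mathcal U\ (\#\wedge\chi),\qquad {\downarrow}\chi:=x.\big((x<1)\ \mathcal U\ (x=1\wedge\chi)\big).$$

Thus ${\downarrow}\bigcirc$ moves diagonally. Define

$$\mathit{check}:=\mathit{ok}\wedge\bigcirc\min\big(Z,\ \dagger\vee(a\wedge\mathsf{row}\,\mathit{ok}\wedge{\downarrow}{\bigcirc}Z)\big)\ \in ST^{lin}.$$

For $r<n$, the recursion visits the $(r+1)$-th $a$ of row $r$ and tests step $r+1$. In row $n$ it meets $\dagger$. Hence $\mathit{check}$ holds iff the word starts with $\#$ and steps $0,\dots,n$ are correct.

Every disjunction along this walk is resolved by a test on the current event. So if $\mathit{check}$ fails and $r$ is the first incorrect step, then $\mathrm{mon}(\mathit{check})$ rejects within the bounds of Lemma 3.2.

### 3.2 Monitoring a race

A timer walks diagonally across a block of $c$-events and then becomes $N$:

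$$\mathit{walk}_c(N):=\mathsf{rec}\,X.\Big(\bar c.N+\mathsf{let}\ x\ c.\,\mathsf{rec}\,Y.\,\mathsf{let}\ y\ \big((y-x<1).\mathrm{Act}.Y+(y-x\ge1).\mathrm{Act}.X\big)\Big).$$

Let $\mathit{skip}_c(N):=\mathsf{rec}\,Z.(\bar c.Z+c.N)$, and put

$$A(N):=\mathrm{Act}.\mathit{walk}_a(N),\qquad B(N):=\mathit{skip}_\dagger(\mathit{walk}_b(N)),\qquad\mathsf{STOP}:=a.\mathsf{END}\otimes b.\mathsf{END}.$$

The monitor $\mathsf{STOP}$ is not a verdict and consumes no event. With exponents denoting iteration, our two monitors are

$$\begin{aligned}
M_{\rm yes}&:=\mathrm{mon}(\mathit{check})\otimes\big(A(\mathsf{YES})\oplus B(\mathsf{STOP})\big),\\
M_{\rm no}&:=\mathrm{mon}(\mathit{check})\otimes\big(B(\mathit{skip}_\#^3(\mathsf{NO}))\otimes A(\mathit{skip}_\#^2(\mathsf{STOP}))\big).
\end{aligned}$$

**Proposition 3.3.** For every rule $R$, both monitors are deterministic and sound for $L_R$. Moreover, $M_{\rm yes}$ is satisfaction complete and $M_{\rm no}$ is violation complete.

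*Proof.* The timers are deterministic, and they neither block nor give a verdict before they finish. Suppose that steps $0,\dots,r-1$ are correct, with $r\ge1$. Then $A$ finishes on the first $\dagger$ of row $n$ if $n\le r$, and is still running at the end of row $r$ otherwise. The same holds for $B$, with $m$ and the second $\dagger$.

By construction, $M_{\rm no}$ never accepts, and $M_{\rm yes}$ rejects only if $\mathrm{mon}(\mathit{check})$ does. There are three cases.

*(i) $\mathit{check}$ holds and $n\le m$.* In $M_{\rm yes}$, timer $A$ finishes first, so the disjunction becomes an acceptance verdict and never blocks. Hence $M_{\rm yes}$ accepts if the word is divergent. In $M_{\rm no}$, the term $\mathsf{STOP}$ appears on $\#_{n+2}$, whereas $\mathsf{NO}$ cannot appear before $\#_{n+3}$. So $M_{\rm no}$ is blocked without rejecting.

*(ii) $\mathit{check}$ holds and $m<n$.* In $M_{\rm yes}$, the term $\mathsf{STOP}$ appears in row $m$ while $A$ is still running, so the monitor is blocked without accepting. In $M_{\rm no}$, the verdict $\mathsf{NO}$ appears on $\#_{m+3}$, no later than $\mathsf{STOP}$, so the monitor rejects.

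*(iii) $\mathit{check}$ fails.* Then $M_{\rm yes}$ cannot accept. If the first action is not $\#$, then $M_{\rm no}$ rejects at once. Otherwise let $r$ be the first incorrect step, so that $r=0$ or $r\le n$. Timer $A$ can finish only after $\#_r$, so $\mathsf{STOP}$ cannot appear before $\#_{r+2}$. On a divergent word, $\mathrm{mon}(\mathit{check})$ therefore rejects before $M_{\rm no}$ can be blocked. ∎

### 3.3 Defining a race

A formula has no operator for comparing the moments at which two subformulae finish. It can, however, compare both moments with a common marker, provided that markers are far enough apart.

**Definition 3.4.** A formula $\mathit{mark}$ is a *marker* for $R$ if the following holds on every word all of whose steps are correct. For each $k\ge1$ there is a row $s$ such that $\#_{s+k}$ is the first $\#$-event after $\#_s$ that satisfies $\mathit{mark}$.

**Proposition 3.5.** If $R$ has a marker, then $L_R=[\![\varphi]\!]$ for some $\varphi\in T^{lin}$.

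*Proof.* For a formula $\theta$ and $c\in\{a,b\}$, put

$$\begin{aligned}
\mathit{near}_c(\theta)&:=\min\big(Z,\ c\wedge(\mathsf{row}\,\theta\vee{\downarrow}{\bigcirc}Z)\big),\\
\mathit{diff}(\theta)&:=\bigcirc\mathit{near}_a(\theta)\wedge\neg\big(\neg{\dagger}\ \mathcal U\ ({\dagger}\wedge\bigcirc\mathit{near}_b(\theta))\big),\\
\mathit{bad}(\theta)&:=\min\big(X,\ \mathit{ok}\wedge(\mathit{diff}(\theta)\vee\mathsf{row}\,X)\big),\\
\varphi&:=\mathit{check}\wedge\neg\mathit{bad}(\neg\mathit{ok})\wedge\neg\mathit{bad}(\neg\mathit{ok}\vee\mathit{mark}).
\end{aligned}$$

Take a word satisfying $\mathit{check}$, divergent or not. Let $r^*>n$ be its first incorrect step, or $\infty$ if there is none. Let $\theta$ be either of the two arguments of $\mathit{bad}$ in $\varphi$.

For $s<r^*$, let $d(s)$ be the least $d\ge1$ such that $\#_{s+d}$ satisfies $\theta$, or $\infty$ if there is none. Since $s+d(s)\le r^*$, a diagonal walk from row $s$ uses only correct steps until it finds $\theta$. At the first $a$ of row $s$, the formula $\mathit{near}_a(\theta)$ therefore holds iff $d(s)\le n$. At the first $b$, the formula $\mathit{near}_b(\theta)$ holds iff $d(s)\le m$. Hence $\mathit{bad}(\theta)$ holds iff $m<d(s)\le n$ for some $s<r^*$.

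If $n\le m$, this is impossible, so $\varphi$ holds. If $m<n$, it suffices to find $s$ with $d(s)=n$. For finite $r^*$, take $\theta=\neg\mathit{ok}$ and $s=r^*-n$. For $r^*=\infty$, take the other $\theta$ and apply Definition 3.4. ∎

## 4 Alternation-free formulae

Consider the graph on the subterm occurrences of a formula, with edges to immediate subterms and from recursion variables to their binders. We call its strongly connected components simply *components*.

Every binder in a component, except the topmost, contains a free variable bound higher up in that component. So in an alternation-free formula, all binders of a component are of the same kind.

**Lemma 4.1.** For alternation-free formulae and rational words, the relation "Verifier wins from a given position with rational values" is $\Delta^1_1$, uniformly in the formula and the position. In particular, it is Borel in the word.

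*Proof.* The game graph is finitely branching and computable from the word. In a $\min$-component, König's lemma shows that Verifier wins iff she can force, within a bounded number of moves, a win or an exit to a position that she wins. The dual holds for Refuter in a $\max$-component. Each component thus costs one Turing jump. The relation is therefore uniformly computable from the $\omega$-jump of the word, which is $\Delta^1_1$. ∎

A *grid* is a word starting with $\#$ all of whose steps are aligned. Two words are *similar* if they have the same actions and agree on all comparisons $t_j-t_i\prec k$.

Suppose that the events of a grid carry labels from a finite set. A *window* of height $W$ consists of $W$ consecutive rows. We read it as a finite word with one letter per column of its last row. That letter records the action and label of the column in each of the $W$ rows, or its absence there.

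The next lemma eliminates timestamp variables in favour of labels that are constrained window by window.

**Lemma 4.2.** Let $\psi$ be alternation-free, without absolute atoms. There are a finite set $Q=Q_1\uplus\dots\uplus Q_h$, an element $q_0\in Q$, a height $W$ and MSO sentences $\Theta_1,\dots,\Theta_h$ such that every grid $\pi$ has a labelling $\Lambda^\pi$ of its events by subsets of $Q$ with the following properties.

(a) $\pi\in[\![\psi]\!]$ iff $q_0\in\Lambda^\pi(1)$.

(b) $\Lambda^\pi(i)$ depends only on the similarity class of the suffix starting at $i$. On rational grids it is a Borel function of $\pi$.

(c) Given the labels from $Q_1,\dots,Q_{j-1}$, the labels from $Q_j$ form the least, or the greatest, labelling under which all windows of height $W$ satisfy $\Theta_j$. Which of the two applies depends only on $j$.

**Lemma 4.3 (Pumping).** For every such $\psi$ there are $1\le n<n'$ with the following property. Let $\pi,\pi'$ be grids whose rows begin with the same $n+1$, respectively $n'+1$, columns, carrying $\#a^n$ and $\#a^{n'}$. Suppose that the remaining columns of the two grids have the same order and contents. If $\Lambda^\pi$ and $\Lambda^{\pi'}$ are constant along each of these $a$-columns, then $\pi\in[\![\psi]\!]$ iff $\pi'\in[\![\psi]\!]$.

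*Proof.* Let $\rho$ bound the ranks of the $\Theta_j$, and put $d=\rho+|Q|$. Choose $1\le n<n'$ with $a^n\equiv_{hd}a^{n'}$. Let $\alpha_j$ and $\alpha'_j$ be the words listing the labels from $Q_1\cup\dots\cup Q_j$ of the $a$-columns of $\pi$ and $\pi'$. We prove by induction on $j$ that

- these labels agree in the two grids outside the $a$-columns, and
- $\alpha_j\equiv_{(h-j)d}\alpha'_j$.

For $j=h$, the first statement and (a) give the lemma. The case $j=0$ holds by the choice of $n$ and $n'$.

For the step, suppose that (c) says "least" for $j$; the other case is dual. Let $\mu$ and $\mu'$ be the $Q_j$-labellings outside the $a$-columns of $\pi$ and $\pi'$.

Given a word $\beta$ of labels, replace the $a$-columns by $|\beta|$ such columns with constant labels $\beta$. Give the other columns their common lower labels together with $\mu$. Call $\beta$ *admissible* if all resulting windows satisfy $\Theta_j$.

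Each such window is a letter-to-letter image of $\beta$, placed between two words that do not depend on $\beta$. By Fact 2.4, the admissible words form a union of $\equiv_\rho$-classes. They are therefore defined by one sentence of rank $\rho$, although there are infinitely many windows.

The word $\alpha_{j-1}$ has an admissible expansion by $Q_j$-labels, namely $\alpha_j$. Having one is a property of rank $d$, so $\alpha'_{j-1}$ has one too. Minimality in $\pi'$ gives $\mu'\subseteq\mu$. By symmetry, $\mu=\mu'$.

It follows that $\alpha_j$ and $\alpha'_j$ are the least admissible expansions of $\alpha_{j-1}$ and $\alpha'_{j-1}$. In both words, a position carries $q\in Q_j$ iff it does so in every admissible expansion. This is one and the same definition of rank $d$. Substituting it into a sentence raises the rank by at most $d$, so $\alpha_j\equiv_{(h-j)d}\alpha'_j$. ∎

Absolute atoms are harmless. If a word starts at an integer time larger than all constants of $\psi$, they are all false, and we may replace them by $x-x<0$.

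**Example 4.4.** Take $R=\{\varepsilon\}$. Consider the two periodic grids with rows $\#a^n{\dagger}b^n{\dagger}$ and $\#a^{n'}{\dagger}b^n{\dagger}$, both starting late enough. Their labels are constant along columns by (b), and only the first grid is in $L_R$. So no alternation-free formula agrees with $L_{\{\varepsilon\}}$ on divergent words.

This example does not yet contradict maximality, which concerns only languages definable in $T^{lin}$. We need a rule that has a marker and still defeats all alternation-free formulae.

## 5 A family of rules

We associate a rule $R_e$ with each tree $T_e$. It will have a marker if $T_e$ has an infinite branch, and Lemma 4.3 will apply to it otherwise.

### 5.1 Names

Let $\ulcorner\sigma\urcorner$ be the number with binary expansion $10^{\sigma_0}10^{\sigma_1}\cdots10^{\sigma_{|\sigma|-1}}$. It exceeds every entry of $\sigma$ and increases when $\sigma$ is extended.

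A *name* is a strictly increasing sequence $p=(p_0,\dots,p_{l-1})$, with $l\ge2$, such that no $\sigma\in T_e$ of length $l$ satisfies $\sigma_i\le p_i$ for all $i$. For names $p,p'$, write $p\lhd p'$ if $(p_1,\dots,p_{l-1})$ is a prefix of $p'$. In that case $p_0<p'_0$. Every name has finitely many $\lhd$-predecessors.

Let $P$ be the set of codes $\ulcorner\sigma\urcorner$ such that $|\sigma|$ is a positive square and $\sigma$ extends to an infinite branch of $T_e$. Let $P'\subseteq P$ contain those codes for which some lexicographically smaller sequence of the same length also extends to a branch. Both sets are $\Sigma^1_1$, uniformly in $e$. A name $p$ is *marked* if the interval $(p_0,p_1]$ meets $P\setminus P'$.

**Lemma 5.1.**

(a) If $T_e$ has no infinite branch, there is a continuous map $\xi\mapsto p(\xi)$ from $[\mathbb N]^\omega$ to names such that $p(\xi)\lhd p(S\xi)$.

(b) If $T_e$ has an infinite branch, every chain $p^0\lhd p^1\lhd\cdots$ contains infinitely many marked names and arbitrarily long runs of unmarked ones.

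*Proof.* (a) By König's lemma, all sufficiently long prefixes of $\xi$ are names. Define $p(\xi)$, by recursion on $\xi_0$, as the shortest prefix of $\xi$ that is a name and has length at least $|p(y\xi)|-1$ for every $y<\xi_0$. Continuity follows by the same induction. The definition applied to $S\xi$, with $y=\xi_0$, gives $p(\xi)\lhd p(S\xi)$.

(b) Let $f$ be the leftmost infinite branch. Then $P\setminus P'=\{g_1<g_2<\cdots\}$, where $g_j$ is the code of the prefix of $f$ of length $j^2$. Put $\xi_t=p^t_0$. Induction on $i$ gives $p^t_i=\xi_{t+i}$ for $i<|p^t|$. Since $\xi$ is strictly increasing and $P\setminus P'$ is infinite, infinitely many names are marked.

Suppose that any $\ell$ consecutive names include a marked one. Then $\xi_{j\ell}\ge g_j$ for all $j\ge1$. Put $t=\ell^2$. Given $i\ge 0$, let $j=\lfloor(t+i)/\ell\rfloor$. Then $j\ge\ell$ and $i<j\ell\le j^2$, so $\xi_{t+i}\ge g_j>f(i)$. Thus $p^t$ bounds a prefix of $f$ of its own length, and is not a name. ∎

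### 5.2 Encoding chains of names

We want a regular rule that forces the rows to spell a $\lhd$-chain. Checking $p\lhd p'$ takes many steps, so a row must contain unfinished checks from earlier rows. These must not reveal the actual past, which could serve as a clock. We therefore let a row contain the checks of *all possible* pasts.

Two machines are involved. The *ferry* lets a formula explore a graph. The *inspector* verifies $\lhd$.

**The ferry.** Define a recursively enumerable graph $D$ on the positive integers as follows. For each name $p$ and each $k\in(p_0,p_1]$, there is an edge from $2\ulcorner p\urcorner$ to a vertex $u_k$. The vertex $u_k$ has two successors. They are the roots of computable trees that have an infinite branch iff $k\in P$, respectively $k\in P'$. The $u_k$ and the tree nodes receive distinct odd numbers. Since $P'\subseteq P$, we have:

> (★) A name $p$ is marked iff some successor of $2\ulcorner p\urcorner$ has both a successor that starts an infinite path and a successor that does not.

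The ferry is a deterministic Turing machine that runs forever on an initially blank one-way infinite tape. It enumerates the edges of $D$, each infinitely often. For an edge $(k,k')$ it makes a *trip*: it visits cell $k$ in a state $\mathit{load}$, and later cell $k'$ in a state $\mathit{drop}$. These two states occur at no other time.

A *header* is the initial configuration of the ferry on a positive number of blank cells, with a permanent flag $*$ on the last cell only. Let $H_p$ be the header with $2\ulcorner p\urcorner$ cells.

**The alphabet.** Letters of $\Gamma$ have two tracks. The *base track* holds one of the following:

- an opening or closing bracket, with status *waiting*, *active* or *done*;
- one of two ticks, $\mathtt l$ or $\mathtt r$;
- a ferry cell, possibly carrying a state and a flag.

The *work track* is either empty or holds a cell of an inspector configuration together with a digit.

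The *age* of an opening bracket is the length of the run of $\mathtt l$ after it. The age of a closing bracket is the length of the run of $\mathtt r$ before it. The *value* of an opening bracket is the index of the first flagged cell in the run of ferry cells directly after its ticks, if there is one.

**The inspector.** This is a halting deterministic linear-bounded automaton. Its input is a base-track word from an opening bracket to a closing one. It accepts iff

- these two brackets have the same age $j$;
- the opening one has value $2\ulcorner p\urcorner$ for a name $p$;
- every inner opening bracket of age $j+1$ has value $2\ulcorner q\urcorner$ for some $q\lhd p$.

Values are written in unary, so linear space suffices to test these conditions. We choose the base of the digits large enough that a counter with one digit per input cell outlasts the inspector.

**The update.** A *front* of $w\in\Gamma^*$ is a factor from an opening bracket to a closing bracket, neither of them done, with only done brackets in between. Distinct fronts are disjoint. The word $\mathit{next}(w)$ is obtained as follows.

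1. Treat each front according to the status of its ends.
   - If both are waiting, make them active. Overwrite the work track of the front with the inspector's initial configuration on its base track, and set all digits to their maximum.
   - If both are active and the configuration is accepting, make them done.
   - If both are active and the configuration is not accepting, make one inspector move and decrement the counter. Cells with an empty work track are skipped.
2. Append a blank cell to each maximal run of ferry cells, and make one ferry move in that run.
3. Insert $\mathtt l$ after each opening bracket and $\mathtt r$ before each closing bracket.

Inserted cells have an empty work track. The word $\mathit{next}(w)$ is undefined if the ends of a front differ in status, if a configuration that should move is malformed or cannot move, or if a counter would become negative.

**The rule.** A *root word* has the form $[\,H\,u\,]$, where the outer brackets are waiting and have age $0$, the factor $H$ is a header and a maximal run of ferry cells, and all brackets in $u$ have positive age.

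The rule $R_e$ consists of the folds from a root word $w$ to a root word

$$[\,H'\,u'\ \mathit{next}(w)\ u''\,]$$

in which each cell of $w$ shares its column with the corresponding cell of $\mathit{next}(w)$. The factors $u'$ and $u''$ are otherwise unconstrained.

A finite automaton reading the fold can locate the fronts, check the insertions and the head moves, and propagate the borrow of a counter. So $R_e$ is regular, and computable from $e$.

**Lemma 5.2.**

(a) If all steps of a word are correct for $R_e$, then the headers that open the root words of its rows are $H_{p^0},H_{p^1},\dots$ for a chain $p^0\lhd p^1\lhd\cdots$.

(b) There is a root word $w_p$ for each name $p$ such that $R_e$ contains a fold from $w_q$ to $w_p$ whenever $q\lhd p$.

*Proof.* (a) Fix $r\ge1$ and follow the root word of row $r$ through the later rows. Only ticks and ferry cells are inserted between its outer brackets. Values do not change, and all ages grow by one per step. So the two outer brackets always have equal ages, smaller than the age of any inner bracket.

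While both outer brackets are waiting, the first bracket of this factor that is not done is an opening one, and the last is a closing one. The factor therefore contains a front. Every front is eventually done, because $\mathit{next}$ is always defined and the counter decreases.

The factor has finitely many brackets, so there is a first moment at which an outer bracket belongs to a front. This front lies inside the factor. Both its ends are waiting, since $\mathit{next}$ is defined. The inspector is therefore started in its true initial configuration, and it must accept.

The ends of the front then have equal ages, so the front is the whole factor. The opening bracket of the root word of row $r-1$ lies inside it and is exactly one step older. Acceptance gives $p^{r-1}\lhd p^r$.

(b) Let $q_1,\dots,q_k$ be the predecessors of $p$. By recursion on $p_0$, put

$$w_p:=[\,H_p\ \mathit{next}(w_{q_1})\cdots\mathit{next}(w_{q_k})\,].$$

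We claim that all iterates of $\mathit{next}$ are defined on $w_p$, that in each iterate the brackets not yet done are balanced, and that all brackets are eventually done.

Assume this for the $w_{q_i}$. By balance, no front crosses the boundary of one of the $k$ factors, so they evolve independently until all their brackets are done. The whole word then becomes a front. If its ends have age $j$, its inner opening brackets of age $j+1$ are exactly the first brackets of the $k$ factors. The inspector accepts before its counter runs out. All ferry runs start from headers and can always move. This proves the claim, and the required folds exist by construction. ∎

### 5.3 The two cases

**Proposition 5.3.** If $T_e$ has an infinite branch, then $R_e$ has a marker.

*Proof.* Let $\mathit{hd}$ test for a ferry cell carrying a state, and use $\mathit{load}$, $\mathit{drop}$ and $*$ as tests in the same way. Define

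$$\begin{aligned}
\mathsf{hop}\,\chi&:={\downarrow}(\mathit{hd}\wedge\chi)\ \vee\ {\downarrow}{\bigcirc}(\mathit{hd}\wedge\chi)\ \vee\ x.\big(\mathsf{tt}\ \mathcal U\ (\mathit{hd}\wedge\bigcirc(x=1)\wedge\chi)\big),\\
\mathsf{ride}\,\chi&:=\mathsf{hop}\min\big(Z,\ (\mathit{drop}\wedge\chi)\vee(\neg\mathit{drop}\wedge\mathsf{hop}\,Z)\big),\\
\langle D\rangle\chi&:=\min\big(Y,\ {\downarrow}Y\vee(\mathit{load}\wedge\mathsf{ride}\,\chi)\big),\\
\iota&:=\max(X,\langle D\rangle X),\\
\mathit{mark}&:=\neg{*}\ \mathcal U\ \big({*}\wedge\langle D\rangle(\langle D\rangle\iota\wedge\langle D\rangle\neg\iota)\big).
\end{aligned}$$

Consider a word all of whose steps are correct. The first header of row $r$ evolves, through the later rows, as the run of the ferry, with each tape cell occupying one column. Starting from the head, $\mathsf{hop}$ reaches the head in the next row. It cannot reach the head of another ferry, since distinct tapes are separated by other letters.

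At an event on cell $k$ of this tape, $\langle D\rangle\chi$ therefore says that a present or future trip from $k$ ends at an event satisfying $\chi$. The trips are exactly the edges of $D$, and each occurs infinitely often. So $\iota$ holds on cell $k$ iff $k$ starts an infinite path in $D$.

By Lemma 5.2(a), the first flag of row $r$ is on cell $2\ulcorner p^r\urcorner$. By (★), $\mathit{mark}$ holds at $\#_r$ iff $p^r$ is marked. Lemma 5.1(b) now gives the condition of Definition 3.4. ∎

**Proposition 5.4.** If $T_e$ has no infinite branch, then no alternation-free formula agrees with $L_{R_e}$ on all rational divergent words.

*Proof.* Suppose that $\psi$ does. All words below start at a fixed integer time larger than the constants of $\psi$, so we may remove its absolute atoms. Take $n<n'$ from Lemma 4.3 and the map $p$ from Lemma 5.1(a).

For $\xi\in[\mathbb N]^\omega$ and $k\in\{n,n'\}$, let $\pi_k(\xi)$ be the grid whose row $r$ is

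$$\#\,a^k\,{\dagger}\,b^n\,{\dagger}\ w_{p(S^r\xi)}.$$

Its columns are linked by the folds of Lemma 5.2(b). New columns are spaced evenly in the gaps into which they are inserted. This grid is rational and depends continuously on $\xi$. All its steps are correct, so $\pi_n(\xi)\in L_{R_e}$ and $\pi_{n'}(\xi)\notin L_{R_e}$.

In a grid, every comparison $t_j-t_i\prec k'$ is determined by the row numbers and the order of the columns. Hence the suffix of $\pi_k(\xi)$ from row $r$ is similar to $\pi_k(S^r\xi)$.

Colour $\xi$ by the labels that Lemma 4.2 gives to the $a$-events in row $0$ of $\pi_n(\xi)$ and of $\pi_{n'}(\xi)$. This is a finite Borel colouring. By Fact 2.2, there is a $\xi$ such that all $S^r\xi$ have the same colour.

By Lemma 4.2(b), the labels are then constant along every $a$-column of both grids. Lemma 4.3 shows that $\psi$ does not distinguish the two grids, a contradiction. ∎

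## 6 Failure of maximality

**Theorem 6.1.** There are a finite set $\mathrm{Act}$ and a formula $\varphi\in T^{lin}$ such that:

1. $\varphi$ is satisfaction monitorable and violation monitorable, in each case by a deterministic monitor of $\mathrm{Mon}$;
2. no alternation-free formula agrees with $\varphi$ on all rational divergent words.

*Proof.* Let $E$ be the set of indices $e$ such that some alternation-free formula agrees with $L_{R_e}$ on all rational divergent words. Membership in $L_{R_e}$ and divergence are arithmetical, uniformly in $e$. By Lemma 4.1, agreement on all such words is a $\Pi^1_1$ property of $e$ and the formula. The class $\Pi^1_1$ is closed under existential number quantifiers, so $E$ is $\Pi^1_1$.

By Proposition 5.4, $T_e$ has an infinite branch for every $e\in E$. By Fact 2.3, the set of all $e$ for which $T_e$ has an infinite branch is not $\Pi^1_1$. Hence there is an $e\notin E$ such that $T_e$ has an infinite branch.

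For this $e$, Propositions 5.3 and 3.5 give $\varphi$ with $[\![\varphi]\!]=L_{R_e}$. Item 1 is Proposition 3.3, and item 2 says that $e\notin E$. ∎

The only alternation in $\varphi$ occurs in the copies of $\iota$, a $\max$ over a body of $\min$-terms, and of its complement. One alternation is thus both necessary and sufficient for this property.

For the remaining consequences we need a variant of the translation from monitors to formulae in [1, §5.5].

**Lemma 6.2.** For every closed reactive monitor $N$, some formula of $ST^{lin}$ defines the set of words having a prefix that $N$ can accept.

**Corollary 6.3.**

1. Over the actions of Theorem 6.1, no set of alternation-free formulae is the largest satisfaction-monitorable, violation-monitorable or monitorable fragment of $T^{lin}$ with respect to $\mathrm{Mon}$. This applies in particular to $ST^{lin}$, $VT^{lin}$ and $MT^{lin}$.
2. For the rule $\{\varepsilon\}$, no reactive monitor accepts the same finite words as $M_{\rm yes}$.
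3. The formula $\varphi$ is both satisfaction and violation monitorable, but it is not complete monitorable.

*Proof.* Item 1 follows directly from Theorem 6.1. Item 2 follows from Proposition 3.3, Lemma 6.2 and Example 4.4.

For item 3, suppose that $N$ is sound and complete for $\varphi$. If a run of $N$ is blocked on a finite word, extend that word to a divergent one. This run never accepts or rejects, which contradicts completeness. So $N$ is reactive, and Lemma 6.2 contradicts Theorem 6.1. ∎

**Remark 6.4.** The argument of [1] fails in the lemma on $\otimes$ and $\oplus$ in its §4.3, which states that $M\oplus M'$ accepts whenever $M$ does. The monitor $a.\mathsf{YES}\oplus b.\mathsf{YES}$ is blocked on $a$, although its left component accepts. The proof lets a blocked component become $\mathsf{END}$ on its own, whereas the definitions grant that transition only to the whole monitor.

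One could change the semantics to allow this, at the cost of disagreeing with the instrumentation of [1]. Our two monitors would then be unsound. The statement about the logic would be unaffected: $\varphi$ is decided by inspecting $n+2$ rows and comparing two lengths, and it still has no alternation-free definition.

## 7 Related work

The logic, the monitors and the compiler are due to Amara et al. [1, 2]. Our example does not affect their theorems that $ST^{lin}$ and $VT^{lin}$ are monitorable, and it is not a counterexample for monitors that never block. We make no claim about the maximality of their complete-monitorable fragment.

No such example exists without time. There, one kind of fixpoint suffices for each monitorable property [3], and the whole linear-time $\mu$-calculus collapses to its alternation-free fragment [13].

The closest negative result that we know of concerns data words. Aceto et al. [4] exhibit a fragment that captures the monitorable formulae without greatest fixpoints, and show that it does not capture those of the full logic. Theorem 6.1 concerns timed words, uses finite monitor terms from the framework itself, and excludes all alternation-free formulae. Grosen et al. [5] study the decidability of a weaker notion of timed monitorability and do not address fixpoint fragments.

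Several ingredients come from earlier work. Encoding configurations in unit intervals goes back to Alur and Dill [12]. A race compares the stages of two inductions, which is also a source of the power of inflationary fixpoints in modal logic [15].

Section 5.1 and the final diagonal step adapt ideas from Borel combinatorics. Kechris, Solecki and Todorčević [7] applied the Galvin–Prikry theorem to the shift graph. Todorčević and Vidnyánszky [6] combined the colourability of non-dominating sets with $\Sigma^1_1$-hardness and diagonalisation. The relation $\lhd$ is a variant of the shift relation of Nash-Williams [14]. What we add is the realisation of these systems by regular rules on timed words, the pumping lemma, and the use of a race to turn the difficulty of defining markers into a lower bound for a monitorable property.

## 8 Conclusion

Once monitors may block, monitorability in $T^{lin}$ is not characterised by any alternation-free fragment. A property that is settled after finitely many events may require a definition in which a greatest and a least fixpoint depend on each other.

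Our formula uses exactly one such alternation. We leave open whether some fixed alternation depth suffices for all monitorable formulae of $T^{lin}$.

## Appendix A. Proof of Lemma 4.2

By adding a vacuous binder, assume that $\psi$ is a fixpoint term. Let $K\ge1$ be an integer larger than its constants, and let $\ell$ be its number of subterm occurrences. Since $\psi$ has no absolute atoms, we may allow arbitrary real values in valuations.

**The labelling.** A position $(\beta,i,v)$ at a fixpoint binder $\beta$ is *old* if all values of $v$ are at most $t_i-K$. Its *type* consists of $\beta$ and the set of atoms of $\psi$, between variables of $v$, that $v$ satisfies.

Let $x$ be a variable of an old position and let $y$ be set later. Then every atom $x-y\prec k$ of $\psi$ is true and every atom $y-x\prec k$ of $\psi$ is false. So the game from an old position depends only on its type and on the similarity class of the suffix.

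Let $Q$ be the finite set of types. By translating a valuation, every type occurs at every event, with rational values if the word is rational. Let $\Lambda^\pi(i)$ be the set of types that Verifier wins at $i$, and let $q_0$ be the type of the initial position. This gives (a), and (b) follows with Lemma 4.1.

Number the components $1,\dots,h$ so that no edge increases the number. Let $Q_j$ contain the types whose binder lies in component $j$.

**Local plays are short.** A *local play* starts at an old position, at some time $t$. It stops at the next old position or when the game ends. In a grid, consecutive events are at most one time unit apart. So at most $\ell$ time units pass between consecutive visits to binders.

We show by induction along a local play that the $k$-th variable of the current valuation, in binding order, has value at most $t+k(K+\ell)$. This is clear initially. When the $k$-th variable is set, the last binder position visited has at most $k-1$ variables. That position is either the initial one or not old, so its time is at most $t+(k-1)(K+\ell)+K$. Adding $\ell$ gives the claim.

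The same argument bounds the time of every position of the local play by $t+(\ell+1)(K+\ell)$. Local plays from the first row of a window therefore stay inside it when

$$W=(\ell+1)(K+\ell)+2.$$

They are finite, because recursion is guarded.

**Local games are MSO-definable.** Given any labelling $\Lambda$, declare that Verifier wins a local play stopping at an old position iff the type of that position labels its event.

An event of a window is a pair consisting of a column and a row number below $W$. The successor relation on events, and each comparison $t_j-t_i\prec k$, are definable from row numbers and the order of columns.

To express that Verifier wins the local game from a type with binder $\beta$, translate the body of $\beta$ by structural induction.

- Connectives and modalities are translated directly. An action modality at the last event of the window is taken to be false.
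- Timestamp variables bound inside $\beta$ become first-order variables for events. Atoms that involve an outer variable become constants determined by the type.
- A recursion variable bound at or above $\beta$ leads to an old position, so it becomes a test of a label.
- An inner binder with variable $Y$ becomes a quantifier over a set $Y$ of events. We require that an event is in $Y$ iff either the binder's position at that event is old and its type labels the event, or that position is not old and the translated body holds. The translation asserts that the current event is in $Y$.

In the last clause, guardedness and the finiteness of the window make $Y$ unique. Backward induction on events shows that the translation is correct.

Let $\Theta_j$ say the following: each event of the first row carries $q\in Q_j$ iff Verifier wins the local game from $q$ at that event. This sentence mentions only labels in $Q_1\cup\dots\cup Q_j$. The labelling $\Lambda^\pi$ satisfies it in all windows.

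**Extremality.** Keep the lower labels, and let $\Lambda'$ be any $Q_j$-labelling that satisfies $\Theta_j$ in all windows.

Suppose that the binders of component $j$ are $\min$-binders. Take an old position of this component whose type is not in $\Lambda'$ at its event. Refuter can force the local play to end in one of three ways: in a win for him, at a position of a lower component that he wins, or at another position of the same sort. He repeats this strategy. An infinite play then stays in component $j$, so he wins it. Hence the $Q_j$-part of $\Lambda^\pi$ is contained in $\Lambda'$.

For $\max$-binders, the same argument for Verifier gives the opposite inclusion. This proves (c). ∎

## Appendix B. Proof of Lemma 6.2

For a subterm $M$ of $N$, a fixpoint-free term $\mathit{en}(M)$ expresses that $M$ can consume the current event. It is $\mathsf{tt}$ for a verdict and $a$ for $a.M'$. Otherwise it maps $g.$, $\mathsf{let}\ x$ and $+$ to $\langle g\rangle$, $x\ \mathsf{in}$ and $\vee$, and both parallel operators to $\wedge$. A recursion or recursion variable is replaced by the corresponding body. The definition terminates because recursion is guarded.

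Define a translation $\tau$ as follows. Acceptance verdicts become $\mathsf{tt}$ and other verdicts become $\mathsf{ff}$. Otherwise $a.$, $g.$, $\mathsf{let}\ x$, $+$, $\otimes$ and $\mathsf{rec}$ become $\langle a\rangle$, $\langle g\rangle$, $x\ \mathsf{in}$, $\vee$, $\wedge$ and $\min$. Recursion variables are unchanged, and

$$\tau(M\oplus M'):=\mathit{en}(M\oplus M')\wedge(\tau(M)\vee\tau(M')).$$

Then $\tau(N)\in ST^{lin}$.

Suppose that $N$ has an accepting run. Verifier copies its choices at $+$. At $\oplus$, she picks a component that is first to become an acceptance verdict. All tests succeed and all plays are finite, so she wins.

Conversely, suppose that Verifier wins. By König's lemma, her strategy is a finite tree. We build a run in which the components that her strategy visits move as she prescribes.

A component that she discards at $\oplus$ can consume the current event, by the test $\mathit{en}$. It can also consume each later event, unless it has been absorbed in a verdict, since otherwise $N$ would be blocked. So the run can always be continued.

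No component that she visits is a rejection or inconclusive verdict, since Refuter could then force $\mathsf{ff}$. Once her finite strategy is exhausted, the monitor is therefore an acceptance verdict. ∎
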